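# GREEDY OR MEMORIZE: TIGHT HARDNESS OF MINING SUBGRAPH SIGNATURES FOR GNN BEHAVIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GRACE discovers circuits in Graph Neural Networks (GNNs) by first describing a cluster of $n$ graphs with a *signature*: at most $s$ connected patterns that discriminate the cluster from the other $\bar n$ graphs. Greedy selection is within $1-1/e$ of the best signature in a listed pool of patterns. We determine what can be guaranteed once the time to find the patterns is counted. On unlabeled trees of maximum degree three, the best polynomial-time ratio for $s<n$ is exactly $s/n$, unless P = NP. This is the ratio of memorizing $s$ graphs, and it cannot be beaten even when a single pattern separates the cluster perfectly. With three node labels, it is NP-hard to tell such a dataset from one in which every connected pattern occurs in all graphs or in at most one. On labeled paths, all patterns can be listed. There, if $s$ patterns discriminate every pair, greedy does so with at most $s\ln(n\bar n)+1$, and we prove that $(1-\epsilon)s\ln(n\bar n)$ is NP-hard to achieve when the label alphabet is unbounded. It follows that minimum feature selection and red-blue separation on $N$ examples have approximation threshold $2\ln N$ unless P = NP, which closes a factor-two gap.

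## 1 INTRODUCTION AND RELATED WORK

Circuit discovery needs a behavior to explain and a way to corrupt it. For GNNs, GRACE (Anonymous, 2027) obtains both from one object. It clusters graphs by their embeddings, mines a subgraph signature for each cluster, and dampens the signature to produce corrupted inputs. Every circuit it reports therefore depends on the signature. GRACE shows that greedy selection achieves a $1-1/e$ approximation, and that no better ratio is possible in polynomial time. Two roadblocks stand between this guarantee and a good signature.

**Roadblock 1: finding the patterns.** The problem is posed over all connected patterns and then restricted to the frequent ones. Greedy is polynomial in the size of this pool, which can be exponential in the size of the data. The guarantee thus leaves open what can be achieved in time polynomial in the data.

**Roadblock 2: completing the signature.** A behavior should distinguish every graph in its cluster from every graph outside it. Greedy gets there by exceeding the budget by a factor $\ln(n\bar n)$. GRACE's reduction has a single graph outside the cluster, so it cannot show whether both $\ln n$ and $\ln\bar n$ must be paid.

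Thoma et al. (2009) earlier used a submodular pair-counting objective to select frequent subgraphs. Finding a structured pattern consistent with labeled examples is hard in many settings (Haussler, 1989; Ko & Tzeng, 1991; Cohen & Weiss, 2016), as is maximizing the positive examples accepted by a tree query (Liu & Li, 2015). Closest to our tree constructions is the hardness of mining maximal frequent subtrees (Kimelfeld & Kolaitis, 2014; Komoto et al., 2026). Like that work, we exploit the fact that two trees can have many maximal common subtrees. To our knowledge, neither the exact approximation ratio nor the all-or-one gap below was known. Sandrock et al. (2026) study the complementary problem of explaining a single GNN prediction.

For listed features, set cover gives hardness $(1-\epsilon)\ln N$ (Feige, 1998; Moshkovitz, 2015; Dinur & Steurer, 2014). When *all* pairs of examples must be separated, $1+\ln N$ is achievable (Berman et al., 2005). For two classes, the problem is minimum feature selection (Almuallim & Dietterich, 1994). For its graph version, Dev et al. (2022) prove hardness $(1-\epsilon)\ln N$ and give a $2\ln N$ approximation.

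**Contributions.** The hardness claims below assume P ≠ NP.

- **Degree three: memorization is optimal.** The threshold is $s/n$ on unlabeled trees (Theorem 1). With three labels, absent patterns and arbitrary decision rules do not help (Theorem 2).
- **Access to the model does not remove the hardness.** With unbounded degree and alphabet, the same gap holds for a cluster produced by a known two-layer GNN (Theorem 3).
- **Degree two: greedy is optimal.** On paths with an unbounded alphabet, the factor $\ln(n\bar n)$ is necessary up to $1-\epsilon$ (Theorem 4).
- **An unconditional bound.** In the worst case, a pool built from the cluster alone must be exponentially large to beat memorization (Corollary 1).

## 2 PRELIMINARIES AND PROBLEM FORMULATION

Graphs are undirected and may have node labels. A *pattern* is a connected graph. We write $f\sqsubseteq G$, and say that $f$ *occurs* or *embeds* in $G$, if some injective map from $f$ to $G$ preserves edges and labels. On trees this can be tested in polynomial time (Matula, 1978). A graph is *subcubic* if its maximum degree is at most three.

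A dataset consists of a cluster $\mathcal S$ of $n$ graphs and a complement $\overline{\mathcal S}$ of $\bar n$ graphs.

**Definition 1 (Discrimination; Anonymous, 2027)** *A pattern $f$ discriminates $(G_a,G_b)\in\mathcal S\times\overline{\mathcal S}$ if $f\sqsubseteq G_a$ and $f\not\sqsubseteq G_b$. For a set $\mathcal F$ of patterns, $q(\mathcal F)$ is the fraction of the $n\bar n$ pairs that some member of $\mathcal F$ discriminates.*

We call $\mathcal F$ *complete* if $q(\mathcal F)=1$, and $f$ *perfect* if $\{f\}$ is complete.

**Problem 1 (Budgeted signature)** *Given the dataset and $s$, maximize $q(\mathcal F)$ subject to $|\mathcal F|\le s$.*

**Problem 2 (Complete signature)** *Given the dataset, find a smallest complete $\mathcal F$, if one exists.*

Problem 1 is GRACE's signature problem over all connected patterns. We measure running time in the size of the dataset.

## 3 LIMITS OF SIGNATURE MINING

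### 3.1 ROADBLOCK 1: FINDING THE PATTERNS

**Memorization.** The simplest signature consists of the cluster's own graphs.

**Proposition 1** *On trees, Problem 1 with $s\le n$ has a polynomial-time $s/n$ approximation.*

PROOF. Let $d_a$ be the number of complement graphs that do not contain $G_a$. If any pattern discriminates $(G_a,G_b)$, then $G_a\not\sqsubseteq G_b$. So the optimum discriminates at most $\sum_a d_a$ pairs. The $s$ graphs with the largest $d_a$, used as patterns, discriminate at least $(s/n)\sum_a d_a$ pairs. □

**Theorem 1** *For every $n\ge2$, it is NP-hard to distinguish the following cases for a dataset of unlabeled subcubic trees.*

- *Yes: some pattern is perfect.*
- *No: $q(\mathcal F)\le|\mathcal F|/n$ for every set $\mathcal F$ of patterns.*

*Hence, for $1\le s<n$, the ratio in Proposition 1 is optimal unless P = NP.*

PROOF. See App. A.

A perfect pattern is frequent at every support threshold. The hardness therefore also applies to the pool of frequent patterns, when that pool is not listed in the input.

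The construction uses two small trees that can be merged in two incompatible ways. Each cluster graph records its identity in the way it merges them. A pattern shared by two cluster graphs must give up one of the two trees at every variable of a formula, and so commits to a truth assignment. The complement contains every pattern that commits to an unsatisfying assignment.

**Beyond presence.** GRACE targets behaviors expressed by the presence of a substructure. One might hope to escape Theorem 1 by also using absence, or by changing the objective. The next theorem rules this out.

**Theorem 2** *For every $n\ge2$ and $\bar n\ge1$, it is NP-hard to distinguish the following cases for a dataset of subcubic trees with three node labels.*

- *Yes: some pattern is perfect.*
- *No: every pattern occurs in all $n+\bar n$ graphs or in at most one.*

PROOF. See App. B.

In the No case, any $s$ patterns give the same presence vector on all but at most $s$ graphs. Every classifier built on that vector then makes at least $\min(n,\bar n)-s$ errors. Making fewer errors is therefore NP-hard, even when a one-pattern classifier with no errors exists.

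**Clusters produced by a GNN.** The patterns in Theorem 1 are long, while GRACE analyzes shallow models. Hardness persists within the receptive field of two layers.

**Theorem 3** *The gap of Theorem 1 also holds for labeled trees, of unbounded degree and alphabet, in which all cluster graphs have radius two. It holds even if the input includes a two-layer ReLU GNN, with sum aggregation and sum readout, whose embedding is $1$ on $\mathcal S$ and $0$ on $\overline{\mathcal S}$ and never decreases when nodes or edges are added.*

PROOF. See App. C.

The reductions for Theorems 1–3 run in time polynomial in $n$, $\bar n$ and the length of a SAT formula.

### 3.2 ROADBLOCK 2: COMPLETING THE SIGNATURE

At maximum degree two, a graph has only quadratically many connected subgraphs, so greedy runs in polynomial time over all patterns. Suppose that a complete signature of size $s$ exists. Each greedy step then discriminates at least a $1/s$ fraction of the remaining pairs. After $T$ steps at most $n\bar n e^{-T/s}$ pairs remain, so greedy finishes within $s\ln(n\bar n)+1$ steps.

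The pairs discriminated by one pattern form a rectangle, which makes Problem 2 a special kind of set cover. This structure does not improve the leading term.

**Theorem 4** *Fix $\epsilon\in(0,1)$ and a rational $\theta>0$. Given $s$ and a dataset of labeled paths with $\bar n=n^\theta$ and an unbounded alphabet, it is NP-hard to distinguish the following cases.*

- *Yes: some complete signature has at most $s$ patterns.*
- *No: for every $\mathcal F$ with $|\mathcal F|\le(1-\epsilon)s\ln(n\bar n)$, some cluster graph and some complement graph contain exactly the same members of $\mathcal F$.*

PROOF. See App. D.

We follow the label cover framework of Feige (1998) and Moshkovitz (2015). The new step is to use two partition systems, one for the cluster and one for the complement. A threshold decides which system each label acts on, and we include a copy for every threshold. A consistent solution uses a single label, so it covers one side wherever the threshold lies. An inconsistent solution uses many labels, and some threshold splits them into two groups that both fail. The two logarithms therefore add.

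## 4 CONSEQUENCES

### 4.1 CANDIDATE POOLS

GRACE builds its pool from the cluster alone. No complexity assumption is needed to limit such pools.

**Corollary 1** *For all $m\ge1$ and $n\ge2$, there is a cluster of $n$ unlabeled subcubic trees, each with $O(m\log n)$ nodes, with the following property. For every pool $\mathcal D$ of fewer than $2^m$ patterns, there is a complement, consisting of one tree of size polynomial in $m\log n$, for which a perfect pattern exists but $q(\mathcal F)\le|\mathcal F|/n$ for all $\mathcal F\subseteq\mathcal D$.*

PROOF. See App. A.3.

### 4.2 HELD-OUT GRAPHS

Consider a learner with sample access to two distributions on unlabeled subcubic trees with at most $\nu$ nodes. It is promised that some pattern occurs in every tree from the first distribution and in none from the second.

**Corollary 2** *Unless NP = RP, there is no polynomial $P$ and learner running in time $P(\nu)$ that, for all such distributions, outputs with probability at least $1/P(\nu)$ a signature discriminating a fresh independent pair with probability at least $1/P(\nu)$.*

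PROOF. See App. A.3.

### 4.3 FEATURE SELECTION

Minimum feature selection asks for the fewest binary features such that every positive example differs from every negative example on a selected feature. In red-blue separation (Dev et al., 2022), the examples are the red and blue vertices of a graph, and the features are closed neighborhoods. With $N$ examples, greedy approximates both problems within $2\ln N$.

**Corollary 3** *For every $\epsilon>0$, both problems are NP-hard to approximate within $(2-\epsilon)\ln N$. For red-blue separation, this holds on split graphs.*

PROOF. See App. D.4.

## 5 CONCLUSION

Unless P = NP, the worst-case complexity of signature mining changes abruptly between degree two and degree three. On labeled paths, greedy builds complete signatures with the optimal leading constant. On subcubic trees, no efficient method improves on memorization. GRACE's $1-1/e$ guarantee holds relative to a listed pool, but no constant ratio survives when the patterns must also be found efficiently.

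**Limitations.** Our results are worst-case and do not show that GRACE fails on its benchmarks. The hard patterns in Theorems 1–3 grow with the instance, whereas patterns of bounded size can be enumerated. We treat presence of connected patterns, not occurrence counts. Finally, perfection refers to the data. If a model tests for one pattern on *all* graphs, that pattern can be recovered by deleting nodes and edges for as long as the prediction persists.

## REFERENCES

H. Almuallim and T. G. Dietterich. Learning Boolean concepts in the presence of many irrelevant features. *Artificial Intelligence*, 1994.

Anonymous. GRACE: A mechanistic understanding of GNNs through circuit discovery. Under review at ICLR, 2027.

P. Berman, B. DasGupta, and M.-Y. Kao. Tight approximability results for test set problems in bioinformatics. *JCSS*, 2005.

S. Cohen and Y. Y. Weiss. The complexity of learning tree patterns from example graphs. *ACM TODS*, 2016.

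S. R. Dev, S. Dey, F. Foucaud, R. Klasing, and T. Lehtilä. The Red-Blue Separation problem on graphs. arXiv:2211.08283, 2022.

I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014. arXiv:1305.1979.

U. Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.

D. Haussler. Learning conjunctive concepts in structural domains. *Machine Learning*, 1989.

B. Kimelfeld and P. G. Kolaitis. The complexity of mining maximal frequent subgraphs. *ACM TODS*, 2014.

K.-I. Ko and W.-G. Tzeng. Three $\Sigma_2^P$-complete problems in computational learning theory. *Computational Complexity*, 1991.

K. Komoto, K. Kurita, and H. Ono. The complexity of maximal and closed frequent tree mining on bounded height trees. arXiv:2602.03436, 2026.

X. Liu and J. Li. On the hardness of learning queries from tree structured data. *Journal of Combinatorial Optimization*, 2015.

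D. W. Matula. Subtree isomorphism in $O(n^{5/2})$. *Annals of Discrete Mathematics*, 1978.

D. Moshkovitz. The projection games conjecture and the NP-hardness of ln n-approximating set-cover. *Theory of Computing*, 2015.

M. Naor, L. J. Schulman, and A. Srinivasan. Splitters and near-optimal derandomization. In *FOCS*, 1995.

C. Sandrock, T. Gärtner, and S. Malhotra. On the computational complexity of explaining graph neural networks. arXiv:2612.18457, 2026.

M. Thoma et al. Near-optimal supervised feature selection among frequent subgraphs. In *SDM*, 2009.

## A HARDNESS ON UNLABELED SUBCUBIC TREES

Let $\varphi$ be a CNF formula on $m$ variables. We assume that it has at least one clause, that no clause is empty, and that no clause repeats a variable. Choose $r$ with $2^r\ge n$; by default, $r=\lceil\log_2n\rceil$. A *slot* is a pair $(x,j)$ of a variable $x$ and an index $j\in[r]$.

A *branch node* is a node of degree three. An embedding between subcubic trees preserves distances and sends branch nodes to branch nodes.

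### A.1 CONSTRUCTION

**Teeth.** We describe a rooted tree by a prefix-closed set of binary strings, with the empty string $\varnothing$ as its root:

$$T_0=\{\varnothing,0,00,000\},\qquad T_1=\{\varnothing,0,00,01\},$$

$$M_0=T_0\cup T_1,\qquad M_1=T_0\cup\{1,10,11\},\qquad U=M_0\cup M_1.$$

**Lemma 1** *The following hold for root-preserving embeddings.*

1. *Each of $T_0,T_1$ embeds in both $M_0$ and $M_1$, and neither embeds in the other.*
2. *A rooted tree that embeds in both $M_0$ and $M_1$ embeds in $T_0$ or in $T_1$.*

PROOF. Both trees are subsets of $M_0$. Also $T_0\subset M_1$, and $T_1$ maps onto $\{\varnothing,1,10,11\}\subset M_1$. Only $T_0$ has depth three, and only $T_1$ has a node with two children. This proves (1).

In $M_1$, the only depth-one node with two children has no descendant at depth three. So $M_0$ does not embed in $M_1$. The image in $M_0$ of a common subtree therefore misses one of the leaves $01$ and $000$, and so lies in $T_0$ or $T_1$. □

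**Combs.** Let $\ell=2mr+10$. A *comb* has a spine $p_0,\dots,p_\ell$ and two extra leaves, called *markers*, attached to $p_1$ and $p_{\ell-1}$. The slots are assigned, in a fixed order, to $p_5,\dots,p_{mr+4}$. Each slot node is joined by an edge to the root of a *tooth*, which is one of the five trees above. Combs are subcubic and have two rigidity properties.

- **(R1)** The only pair of branch nodes at distance $\ell-2$ is $\{p_1,p_{\ell-1}\}$. Indeed, these two are at distance $\ell/2-1$ from $p_{\ell/2}$, and every other branch node is within $\ell/2-3$ of it. If a marker is deleted, no such pair remains.
- **(R2)** The reflection $p_t\mapsto p_{\ell-t}$ sends every slot node to a node of degree two.

**Cluster.** For $w\in\{0,1\}^r$, let $A_w$ be the comb with tooth $M_{w_j}$ at every slot $(x,j)$. The cluster consists of $A_w$ for $n$ distinct strings $w$. It does not depend on the clauses.

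**Complement.** We define the following *hosts*.

1. For each clause $C$ and each $j\in[r]$, the comb $H_{C,j}$ has tooth $T_b$ at slot $(x,j)$ whenever $x$ occurs in $C$ and $x=b$ falsifies its literal. All its other teeth are $U$.
2. The trees $H_{\rm left}$ and $H_{\rm right}$ have tooth $U$ in every slot, with the left and the right marker deleted, respectively.

Arrange the hosts in a row, and join $p_\ell$ of each to $p_0$ of the next by a path of $\ell$ edges. The resulting subcubic tree $B$ is the only complement graph.

### A.2 CORRESPONDENCE

For an assignment $\alpha$, let $f_\alpha$ be the comb with tooth $T_{\alpha(x)}$ at every slot $(x,j)$.

**Lemma 2** *If $\alpha$ satisfies $\varphi$, then $f_\alpha\sqsubseteq A_w$ for every $w$, and $f_\alpha\not\sqsubseteq B$.*

PROOF. The first claim follows from Lemma 1(1).

Suppose that $f_\alpha$ embeds in $B$. All branch nodes of $B$ are branch nodes of hosts, and those of different hosts are more than $\ell$ apart. By (R1), the segment $p_1,\dots,p_{\ell-1}$ maps onto the same segment of some $H_{C,j}$. By (R2), it is not reflected. So each tooth of $f_\alpha$ embeds, root to root, in the tooth of $H_{C,j}$ at the same slot.

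Some variable $x$ satisfies $C$ under $\alpha$. At slot $(x,j)$ we obtain an embedding of $T_{\alpha(x)}$ in $T_{1-\alpha(x)}$, contradicting Lemma 1(1). □

**Lemma 3** *Let $f$ be a subtree of $A_w$ that also embeds in $A_{w'}$, where $w'\ne w$. There is an assignment $\alpha$, chosen without reference to the clauses, with the following property. If $\alpha$ does not satisfy $\varphi$, then $f$ embeds in a host by a map that fixes $p_0$ whenever $p_0\in f$.*

PROOF. Suppose first that $p_1$ is not a branch node of $f$. We embed $f$ in $H_{\rm left}$, so any $\alpha$ will do. Every node of $f$ other than the left marker maps to itself. If $f$ consists of that marker alone, the claim is trivial. If $f$ contains the marker and another node, then it contains $p_1$ and omits $p_0$ or $p_2$. We send the marker to an omitted one. The case where $p_{\ell-1}$ is not a branch node is the same, using $H_{\rm right}$.

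Now suppose that both are branch nodes of $f$, and choose $j$ with $w_j\ne w'_j$. By (R1), the embedding in $A_{w'}$ either fixes or reflects the segment $p_1,\dots,p_{\ell-1}$.

- If it reflects the segment, (R2) shows that $f$ contains no tooth node.
- If it fixes the segment, the part of $f$ in the tooth at $(x,j)$ is empty or embeds, root to root, in both $M_0$ and $M_1$.

In either case, Lemma 1(2) gives for each $x$ a value $\alpha(x)$ such that this part embeds in $T_{\alpha(x)}$. If $\alpha$ falsifies a clause $C$, then $f$ embeds in $H_{C,j}$, tooth by tooth, with the spine and markers fixed. □

**Proof of Theorem 1.** If $\varphi$ is satisfiable, Lemma 2 gives a perfect pattern. Otherwise, by Lemma 3, every pattern that occurs in two cluster graphs also occurs in $B$. Each pattern then discriminates at most one of the $n$ pairs. Since $q$ can be evaluated in polynomial time on trees, an algorithm with ratio greater than $s/n$ would decide SAT. □

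### A.3 POOLS AND HELD-OUT GRAPHS

**Proof of Corollary 1.** Use the cluster above. For each pattern of $\mathcal D$ that occurs in two cluster graphs, fix an assignment as in Lemma 3. Since $|\mathcal D|<2^m$, some assignment $\alpha^*$ is never chosen. Let $\varphi$ consist of $m$ unit clauses with unique solution $\alpha^*$, and build $B$ from it. By Lemma 2, $f_{\alpha^*}$ is perfect. By Lemma 3, each pattern of $\mathcal D$ discriminates at most one pair. □

**Proof of Corollary 2.** Let $r$ be the length of $\varphi$, so that $\nu$ is polynomial in $r$. The first distribution is $A_w$ for uniform $w\in\{0,1\}^r$, and the second always returns $B$. Run the learner for $P(\nu)$ steps, draw a fresh pair, and accept if the output discriminates it.

If $\varphi$ is satisfiable, we accept with probability at least $P(\nu)^{-2}$. Otherwise, by Lemma 3, we accept with probability at most $P(\nu)2^{-r}$. Repeating $2P(\nu)^2$ times places SAT in BPP, which implies NP = RP. □

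## B THE ALL-OR-ONE GAP

We prove Theorem 2. Let $N=n+\bar n$, and use the labels $\mathtt c,\mathtt o,\mathtt z$. All nodes of the combs and hosts of App. A receive label $\mathtt c$.

**Construction.** For a tree $X$ with a designated node, its *port*, let $X^+$ be $X$ with a new path $\rho_1,\dots,\rho_N$ of $\mathtt o$-nodes, where $\rho_1$ is joined to the port. We call this path the *rail*. The port of a comb or host is $p_0$.

1. Let $X_1,\dots,X_n$ be the cluster combs. Let $X_{n+1},\dots,X_N$ each be a single $\mathtt c$-node, which is its own port.
2. Let $J$ consist of a $\mathtt z$-node joined to the midpoints of two paths, each of $2N+1$ $\mathtt o$-nodes.
3. Build the *core* $K$ from a path of $\mathtt o$-nodes. Join distinct nodes of this path to the end $\rho_N$ of $H^+$ for each host $H$, to one leaf of $J$, and to one new $\mathtt c$-node. That $\mathtt c$-node is the port of $K$.
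4. Build $G_i$ from disjoint copies of $K^+$ and $X_i^+$. Add a $\mathtt z$-node, the *bridge*, and join it to $\rho_i$ on the rail of $K^+$ and to $\rho_i$ on the rail of $X_i^+$.

Each $G_i$ is a subcubic tree. The cluster is $G_1,\dots,G_n$, and the remaining graphs form the complement.

**Satisfiable ⇒ Yes.** For a satisfying $\alpha$, the pattern $f_\alpha$ occurs in every cluster graph and has only $\mathtt c$-nodes. In a complement graph, the components induced by $\mathtt c$-nodes are hosts and single nodes. By Lemma 2, none of them contains $f_\alpha$.

**Unsatisfiable ⇒ No.** A pattern that occurs in $K^+$ occurs in every $G_i$. Suppose, for a contradiction, that $f\not\sqsubseteq K^+$ and that $f$ occurs in two of the graphs.

We first show that no copy of $f$ in any $G_i$ contains the bridge. If such a copy had no $\mathtt c$-node, it would lie within the bridge and its two rails, and so would embed in $J\sqsubseteq K^+$. If it had a $\mathtt c$-node, it would contain a path labeled $\mathtt z\,\mathtt o^i\,\mathtt c$. In $G_{i'}$, a path labeled $\mathtt z\,\mathtt o^t\,\mathtt c$ has $t=i'$ if it starts at the bridge, and $t>N$ if it starts in $J$. So $f$ would occur only in $G_i$.

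Hence $f$ occurs in two of the trees $X_i^+$. For $i>n$ we have $X_i^+\sqsubseteq K^+$, so these two are $A_w^+$ and $A_{w'}^+$ with $w\ne w'$. The pattern has a $\mathtt c$-node, since a rail embeds in $K^+$. Its $\mathtt c$-nodes form a subtree of $A_w$ that also embeds in $A_{w'}$. By Lemma 3, this subtree embeds in a host $H$, fixing $p_0$ if it is present. The embedding extends along the rail, which gives $f\sqsubseteq H^+\sqsubseteq K^+$, a contradiction. □

## C CLUSTERS OF A TWO-LAYER GNN

We prove Theorem 3. Take $\varphi$, $r$ and the slots as in App. A, with $m\ge2$. Use a blank label, and a label $(\lambda,j)$ for each literal $\lambda$ and each $j\in[r]$.

**Construction.** Let $V$ have a blank root with three blank children for each slot $(x,j)$. The first child has two leaves, labeled $(x,j)$ and $(\neg x,j)$. The second has one leaf, labeled $(x,j)$. The third has one leaf, labeled $(\neg x,j)$.

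At each slot $(x,j)$, the cluster graph $A'_w\subseteq V$ keeps the first child if $w_j=0$ and the other two if $w_j=1$, together with their leaves. The host $H'_{C,j}$ is $V$ with all leaves labeled $(\lambda,j)$, for $\lambda\in C$, deleted. The only complement graph $B'$ joins the roots of all hosts to one new blank node.

**Satisfiable ⇒ Yes.** Fix a satisfying assignment. Let $f$ have a blank root with one blank child per slot $(x,j)$. That child has one leaf, labeled $(\lambda,j)$ for the true literal $\lambda$ of $x$. Then $f$ occurs in every $A'_w$.

The nonblank nodes of $f$ are at pairwise distance four, while nonblank nodes of different hosts are at distance six. An embedding in $B'$ would therefore put them all in one host $H'_{C,j}$. But this host lacks the label $(\lambda,j)$ for a true literal $\lambda\in C$. So $f$ is perfect.

**Unsatisfiable ⇒ No.** Let $f$ occur in $A'_w$ and $A'_{w'}$, with $w_j\ne w'_j$. Each nonblank label appears once in each of these trees. The labels $(x,j)$ and $(\neg x,j)$ are at distance two in one tree and four in the other, so $f$ cannot contain both.

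Choose an assignment that makes $\lambda$ true whenever $(\lambda,j)$ appears in $f$. It falsifies some clause $C$. Then $f$ uses no label deleted from $H'_{C,j}$, so $f\sqsubseteq B'$. Thus every pattern discriminates at most one pair.

**The model.** With one-hot features $\mathbf x_v$, set

$$\mathbf h^{(1)}_v=\sum_{u\in\mathcal N(v)}\mathbf x_u,\qquad h^{(2)}_v=\mathrm{ReLU}\Big(1-\sum_{(\lambda,j)}\mathrm{ReLU}\Big(1-\sum_{u\in\mathcal N(v)}\mathbf h^{(1)}_u[\lambda,j]\Big)\Big),\qquad h_G=\sum_v h^{(2)}_v.$$

Then $h_G$ counts the nodes from which every nonblank label is reachable by a walk of exactly two steps. This count never decreases when nodes or edges are added.

In $A'_w$ and $B'$, a nonblank node reaches at most two of the $2mr\ge4$ nonblank labels in this way. A blank node reaches none, unless it is the root of $A'_w$ or of a host. The root of $A'_w$ reaches all of them, and each host root misses at least one. Hence $h_{A'_w}=1$ and $h_{B'}=0$. □

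## D OPTIMALITY OF GREEDY ON PATHS

We prove Theorem 4 and Corollary 3.

### D.1 TWO KNOWN RESULTS

A label cover instance is a bipartite multigraph with a probability distribution on its edges. Each edge $e=(a,b)$ has a partial map $\pi_e$ on the labels. A labeling satisfies $e$ if $\pi_e$ sends the label of $a$ to the label of $b$. The *value* is the maximum, over labelings, of the probability that a random edge is satisfied.

**Fact 1 (Dinur & Steurer, 2014, Cor. 1.4)** *For instances of size $Z$ with labels in $[Z]$, it is NP-hard to distinguish value $1$ from value at most $(\ln Z)^{-3}$.*

We assume that $Z$ is large, that all edges have positive probability, and that no vertex is isolated.

Call $X\subseteq[d]^Z$ *$t$-avoiding* if, for every $Q\subseteq[Z]$ with $|Q|\le t$ and every $\iota:Q\to[d]$, some $x\in X$ has $x_\beta\ne\iota(\beta)$ for all $\beta\in Q$. Such sets are known as anti-universal sets, or partition systems.

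**Fact 2 (Naor et al., 1995; see also Feige, 1998)** *For fixed $d\ge2$, a $t$-avoiding set of size at most $(d/(d-1))^t\,t^{O(\log t)}\log Z$ can be constructed deterministically, in time polynomial in $Z$ and this bound.*

### D.2 CONSTRUCTION

**Parameters.** Fix an integer $d\ge16/\epsilon$. Fix integers $c_1,c_2>4d+5$ with $c_2/c_1=\theta$ and $c_1+c_2\ge16(8d+10)/\epsilon$. Set

$$n=Z^{c_1},\qquad\bar n=Z^{c_2},\qquad t_k=\lfloor(d-1)(c_k-4d-5)\ln Z\rfloor,\qquad t=t_1+t_2.$$

For large $Z$,

$$t\ge(1-\epsilon/16)^2d\ln(n\bar n)-2\ge(1-\epsilon/4)\,d\ln(n\bar n).\tag{1}$$

Since $d/(d-1)\le e^{1/(d-1)}$ and $t^{O(\log t)}\log Z\le Z$, Fact 2 gives a $t_1$-avoiding set $X$ and a $t_2$-avoiding set $Y$ with

$$|X|\le Z^{c_1-4d-4},\qquad|Y|\le Z^{c_2-4d-4}.\tag{2}$$

**Tests.** Give each left vertex $a$, of marginal probability $\mu(a)$, exactly $\lceil\mu(a)Z^2\rceil$ *clones*. The set $W$ of all clones has size between $Z^2$ and $Z^2+Z$.

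A *test* is a tuple $\tau=((e_1,u_1),\dots,(e_d,u_d))$ in which the edges $e_i$ share their right endpoint and $u_i$ is a clone of the left endpoint of $e_i$. There are at most $Z^{4d}$ tests.

To draw a *random test*, draw the right endpoint from its marginal, draw the $d$ edges independently conditioned on it, and draw each clone uniformly. Then

$$\Pr[u_i=u]\le Z^{-2}\quad\text{for all }i\in[d],\ u\in W.\tag{3}$$

**Cells and items.** A *cell* is a pair $(\tau,h)$ of a test and a threshold $h\in[Z]$. The number of cells is $\kappa\le Z^{4d+1}$. Each cell has a cluster item for every $x\in X$ and a complement item for every $y\in Y$.

**Features.** There are two kinds.

1. *Address features.* Number the cells with $\lceil\log_2\kappa\rceil$ bits. For each bit position and bit value, one feature is present in exactly the items whose cell has that value in that position.
2. *Label features.* There is a feature for each $(i,u,\sigma)\in[d]\times W\times[Z]$. In the cell $(\tau,h)$, it is absent from all items unless $u_i=u$ and $\beta=\pi_{e_i}(\sigma)$ is defined. In that case it behaves as follows.

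| | cluster item $x$ | complement item $y$ |
|---|---|---|
| $\beta\le h$ | present iff $x_\beta=i$ | absent |
| $\beta>h$ | present | absent iff $y_\beta=i$ |

**Graphs.** Represent each item by $Z^3$ paths. Each path lists the item's features as node labels. Between consecutive features it has a node whose label is private to that path. By (2), this creates at most $n$ cluster graphs and at most $\bar n$ complement graphs. Add further paths for existing items, again with private labels, to reach these numbers exactly.

Every pattern is now a single feature node or occurs in at most one graph. Set

$$s=d|W|+2\lceil\log_2\kappa\rceil=(1+o(1))\,dZ^2.\tag{4}$$

The construction takes time polynomial in $Z$.

### D.3 CORRESPONDENCE

**Value one ⇒ Yes.** Fix a labeling that satisfies every edge, and let $\sigma_u$ be the label of the vertex cloned by $u$. Select all address features and all features $(i,u,\sigma_u)$. These are $s$ patterns.

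A pair of items from different cells is discriminated by an address feature. Within a cell $(\tau,h)$, the $d$ features $(i,u_i,\sigma_{u_i})$ all project to the same $\beta$, the label of the shared right endpoint. The pair $(x,y)$ is discriminated by the one with $i=x_\beta$ if $\beta\le h$, and by the one with $i=y_\beta$ otherwise.

**Small value ⇒ No.** Let $|\mathcal F|\le(1-\epsilon)s\ln(n\bar n)$, and put $\Lambda(i,u)=\{\sigma:(i,u,\sigma)\in\mathcal F\}$. The *load* of a test is $L(\tau)=\sum_i|\Lambda(i,u_i)|$.

*Step 1: many tests have small load.* By (3), (4) and (1), for large $Z$,

$$\mathbb E\,L(\tau)\le\frac{|\mathcal F|}{Z^2}\le\frac{(1-\epsilon)(1+o(1))}{1-\epsilon/4}\,t\le(1-\epsilon/2)\,t.$$

Markov's inequality gives $\Pr[L(\tau)\le t]\ge\epsilon/2$.

*Step 2: one of them has no collision.* A test *collides* at $i\ne i'$ if $\pi_{e_i}(\sigma)$ and $\pi_{e_{i'}}(\sigma')$ are defined and equal for some $\sigma\in\Lambda(i,u_i)$ and $\sigma'\in\Lambda(i',u_{i'})$. Fix $i\ne i'$, and label the vertices independently as follows.

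- A left vertex picks a uniform clone $u$ of itself, and takes a uniform label from $\Lambda(i,u)$.
- A right vertex draws an incident edge $e'$ from the conditional distribution, a uniform clone $u'$ of its left endpoint, and a uniform $\sigma'\in\Lambda(i',u')$. It takes the label $\pi_{e'}(\sigma')$.

Use an arbitrary label when a list is empty or a projection is undefined. For a random edge $e$, the choices at its endpoints give pairs $(e,u)$ and $(e',u')$ distributed as positions $i$ and $i'$ of a random test. If these positions collide and both lists have size at most $t$, then $e$ is satisfied with probability at least $t^{-2}$. Summing over $i,i'$ gives

$$\Pr[L(\tau)\le t\text{ and }\tau\text{ collides}]\le d^2t^2(\ln Z)^{-3}=o(1).$$

With Step 1, this yields a test $\tau$ of load at most $t$ and with no collision.

*Step 3: choose the threshold.* Let $Q$ be the set of all defined values $\pi_{e_i}(\sigma)$ with $i\in[d]$ and $\sigma\in\Lambda(i,u_i)$. Then $|Q|\le t_1+t_2$. Since $\tau$ has no collision, each $\beta\in Q$ comes from a unique position $\iota(\beta)\in[d]$.

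Let $h$ be the $t_1$-th smallest element of $Q$, or $Z$ if $|Q|<t_1$. At most $t_1$ elements of $Q$ are at most $h$, and at most $t_2$ exceed $h$. Hence there are $x\in X$ and $y\in Y$ with

$$x_\beta\ne\iota(\beta)\quad(\beta\in Q,\ \beta\le h),\qquad\qquad y_\beta\ne\iota(\beta)\quad(\beta\in Q,\ \beta>h).$$

Consider the items $x$ and $y$ in the cell $(\tau,h)$. A label feature of $\mathcal F$ that acts on this cell with $\beta>h$ is present in both. Every other label feature of $\mathcal F$ is absent from both. The two items also agree on all address features.

*Step 4: pass to graphs.* Every other pattern of $\mathcal F$ occurs in at most one graph, and $|\mathcal F|=O(Z^2\log Z)<Z^3$. So each of the two items has a path containing none of these patterns. These two paths contain exactly the same members of $\mathcal F$. This proves Theorem 4. □

### D.4 FEATURE SELECTION AND RED-BLUE SEPARATION

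**Proof of Corollary 3.** Take $\theta=1$. For feature selection, the examples are the $N=2n$ paths, and the binary features are those of App. D.2. The optimum is at most $s$ in the Yes case, and no solution has size at most $2(1-\epsilon)s\ln n$ in the No case.

For red-blue separation, create a red vertex for each cluster path and a blue vertex for each complement path. Add a red clique with one vertex per feature and one extra *hub* vertex. Join each path vertex to its features. This is a split graph with $N=2n+O(Z^3)\le3n$ vertices.

In the Yes case, the hub separates the clique from every blue vertex, so $s+1$ vertices suffice. In the No case, each closed neighborhood restricted to the path vertices is a feature, a singleton or empty. The argument of App. D.3 therefore shows that more than $2(1-\epsilon)s\ln n$ vertices are needed.

In both problems, $s\to\infty$ and $\ln n=(1-o(1))\ln N$. Rescaling $\epsilon$ completes the proof. □
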